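\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}

\title{A Sharp Noise Threshold for Imputation and Bayesian Regularization of Contaminated Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $d\times d$ precision matrix with $s$ non-zero off-diagonal entries from $n$ Gaussian observations that carry additive measurement error. The IRO-BAGUS algorithm of Byrd, Nghiem and McGee alternates imputation with spike-and-slab regularization. Its consistency theorem gives no rate and does not say which starting values succeed. We show that the deciding quantity is $\sigma^2B$, where $\sigma^2$ and $B$ bound the spectral norms of the error covariance and the precision matrix. If $\sigma^2B\le1$, the algorithm reaches squared Frobenius error $O((d+s\log d)/n)$ in $O(\log n)$ iterations from every starting value. This holds for the original algorithm when $d\log d=O(n)$, and for $\log d\le\sqrt n$ once a row-sum bound is added to the prior. The constant $1$ is sharp: whenever $\sigma^2B>1$, there are bounded-degree models on which the algorithm can stay away from the truth for exponentially many iterations. Above the threshold, we recover the rate when $d^2\log d/n$ is small or when a corrected starting value is used.
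\end{abstract}

\section{Introduction}

Many scientific questions ask which variables remain dependent once all the others are held fixed. For a Gaussian vector the answer is given by the non-zero entries of the precision matrix. When the dimension $d$ is large relative to the sample size $n$, this matrix is usually assumed sparse and estimated by penalized likelihood. With $s$ non-zero off-diagonal entries, the graphical Lasso has squared Frobenius error of order $(d+s)\log d/n$ \cite{rothman}. The BAGUS procedure of \cite{gan} replaces the Lasso penalty by one derived from a spike-and-slab prior.

Measurement error biases these estimators. One remedy is to subtract the error covariance from the sample covariance before regularizing, which restores the rate above \cite{lw12,lw15,fan}. Another is to work with the full posterior, which contracts at the same rate \cite{shi}. A third is to treat the true variables as missing data. Byrd, Nghiem and McGee \cite{byrd} do so by combining BAGUS with the imputation-regularized optimization (IRO) algorithm of \cite{liang}.

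The theory of the third approach is the least complete. Theorem 1 of \cite{byrd} states that the iterates are uniformly consistent when $\log t=O(n)$. It has no rate. Its proof confines the parameter to an $L_1$-ball of radius $O(\sqrt n)$, which for bounded variances forces $d=O(\sqrt n)$. Moreover, the conditions checked there concern a target that moves with the previous iterate. Passing from that target to the truth needs a contraction property, which \cite{liang} assumes. The general theory of high dimensional EM algorithms \cite{wang,yi} requires a start near the truth.

We determine the noise levels at which IRO-BAGUS converges from an arbitrary start. Theorem \ref{thm:main} gives geometric convergence with a finite-sample rate when $\sigma^2B\le1$. It assumes no contraction, irrepresentability or minimum signal strength. The same data are reused at every iteration, and each regularization step may return any stationary point of its non-convex objective. Theorem \ref{thm:trap} shows that the conclusion fails whenever $\sigma^2B>1$. Theorem \ref{thm:warm} gives a starting value that works at every noise level. Apart from the logarithm removed from the term $d/n$, the rate is the one known for other estimators. What is new, to our knowledge, is the global guarantee for the algorithm and its exact threshold.

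\section{Gaussian Graphical Models with Contaminated Observations}

We observe $w_i=x_i+u_i$ for $i=1,\dots,n$, where $x_i\sim N_d(0,\Sigma_x)$ and $u_i\sim N_d(0,\Sigma_u)$ are all independent. The matrix $\Sigma_u\succ0$ is known and need not be diagonal. The target is $\Omega_x=\Sigma_x^{-1}$. Write $\Sigma_w=\Sigma_x+\Sigma_u$, $\Omega_w=\Sigma_w^{-1}$ and $S_w=n^{-1}\sum_iw_iw_i^T$. We use $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{A}{A'}=\tr(A^TA')$.

The parameter space is the convex set
\[
\cC=\Big\{\Theta\succ0:\ \|\Theta\|\le B,\ \max_j\sum_k|\Theta_{jk}|\le R\Big\},\qquad R\le B\sqrt d.
\]
For $R=B\sqrt d$ the row-sum bound is vacuous, and $\cC$ is the space used in \cite{byrd}. A smaller $R$ plays the part of the $\ell_1$ side constraint of \cite{lw12}.

\begin{assumption}\label{a1}
The matrix $\Omega_x$ lies in $\cC$ and has at most $s$ non-zero off-diagonal entries. Also $\|\Sigma_x\|\le M$, $\|\Sigma_u\|\le\sigma^2$, $d\ge3$ and $(\log d)^2\le n$.
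\end{assumption}

Throughout, we put
\[
\gamma=\sigma^2B,\qquad
\lambda=\max\Big\{\sqrt{\frac{\log d}{n}},\ \frac{R\log d}{n}\Big\},\qquad
r^2=s\lambda^2+\frac dn.
\]
Thus $\gamma$ bounds the ratio of the largest error variance to the smallest variance of the signal in any direction.

\section{The IRO-BAGUS Algorithm and Its Convergence}

For $\Omega\in\cC$ let $K=(I+\Sigma_u\Omega)^{-1}$ and $V=K\Sigma_u=(\Omega+\Sigma_u^{-1})^{-1}$. From a starting value $\Omega^{(0)}\in\cC$, the algorithm of \cite{byrd} repeats two steps.
\begin{itemize}
\item \textit{Imputation step}: With $K$ and $V$ evaluated at $\Omega^{(t-1)}$, draw independent vectors $x_i^{(t)}\sim N_d(Kw_i,V)$. Set $S^{(t)}=n^{-1}\sum_ix_i^{(t)}x_i^{(t)T}$.
\item \textit{Regularization step}: Let $\Omega^{(t)}$ be a BAGUS estimate computed from $S^{(t)}$.
\end{itemize}

\subsection{The Prior and the Regularization Step}

The prior is restricted to $\cC$. It has exponential factors with rate $\tau$ on the diagonal, and Laplace mixtures with scales $0<v_0<v_1$ and weight $0<\eta<1$ off the diagonal. Up to a constant, $2/n$ times the negative log posterior is
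\[
L_S(\Theta)=\ip{S}{\Theta}-\log\det\Theta+\sum_{j\ne k}p(|\Theta_{jk}|)+\frac{2\tau}{n}\tr\Theta,
\]
where
\[
p(z)=-\frac1n\log\Big\{\frac{\eta}{2v_1}e^{-z/v_1}+\frac{1-\eta}{2v_0}e^{-z/v_0}\Big\}.
\]
The derivative $p'$ is decreasing and lies between $1/(nv_1)$ and $1/(nv_0)$. We write $\kappa=(1-\eta)v_1/(\eta v_0)$.

Call $\Omega_+\in\cC$ a \textit{stationary point} of $L_S$ if
\begin{equation}\label{eq:stat}
\ip{S-\Omega_+^{-1}+Z}{\Theta-\Omega_+}\ge0\quad\text{for all }\Theta\in\cC
\end{equation}
for a symmetric matrix $Z$ of the following form. Its diagonal entries are $2\tau/n$. At an off-diagonal entry $\omega$ of $\Omega_+$, it equals $p'(|\omega|)\operatorname{sign}(\omega)$ if $\omega\ne0$, and lies in $[-p'(0),p'(0)]$ if $\omega=0$. A global minimizer of $L_S$ exists, and every local minimizer is stationary. The regularization step may return any stationary point of $L_{S^{(t)}}$.

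\begin{assumption}\label{a2}
For constants $a,a'>0$, we have $p'(a\lambda)\ge a\lambda$, $1/(nv_0)\le a'\lambda$ and $\tau\le a'\sqrt n$.
\end{assumption}

\subsection{Convergence from an Arbitrary Start}

The three theorems below are proved in the Appendix.

\begin{theorem}\label{thm:main}
There is a constant $a_0=a_0(B,M,\sigma)$, and there are constants $c,C>0$ depending only on $(B,M,\sigma,a')$, with the following property. Let Assumptions \ref{a1} and \ref{a2} hold with $a\ge a_0$, and suppose that either
\begin{enumerate}
\item[(i)] $\sigma^2B\le1$, or
\item[(ii)] $R=B\sqrt d$ and $d^2\log d\le cn$.
\end{enumerate}
Then for every $\Omega^{(0)}\in\cC$, which may depend on the data, every $t\ge1$ and every $\ell\ge0$, with probability at least $1-e^{-\ell}$,
\[
\|\Omega^{(t)}-\Omega_x\|_F^2\le C\Big(de^{-ct}+s\lambda^2+\frac{d+\ell}{n}\Big).
\]
\end{theorem}

A burn-in of $t_0=\lceil c^{-1}\log n\rceil$ iterations therefore suffices. Integrating over $\ell$ shows that every later iterate has mean squared error $O(r^2)$. By convexity, so does the average of any number of later iterates, which is the estimate reported in \cite{byrd}.

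For the original algorithm, $r^2$ is of order $(d+s\log d)/n$ whenever $d\log d=O(n)$. For larger $d$, the choice $R=\sqrt{n/\log d}$ gives the same order, and it admits matrices with up to $n/(B^2\log d)$ non-zero entries per row. When $d>n$ the bound is best read per row, after division by $d$. For bounded degree the rate is $d\log d/n$. This is the minimax order even without measurement error, in the range of $n$ and $d$ treated in \cite{clz}.

\subsection{Sharpness of the Noise Threshold}

\begin{theorem}\label{thm:trap}
Let $\sigma^2B>1$, $\Sigma_u=\sigma^2I$ and $R=B\sqrt d$. There are constants $M,k,\mu,c>0$, depending only on $(B,\sigma)$, and for infinitely many $d$ there are matrices $\Omega_x$ and $\Omega^\dagger$, with the following properties. Both matrices have eigenvalues in $[1/M,B]$, and $\Omega_x$ has at most $k$ non-zero entries per row. Suppose that, as $d\to\infty$,
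\begin{equation}\label{eq:traptune}
\frac{d}{nv_1}\to\mu,\qquad \frac{d^2\{1+\log(1+\kappa)\}}{n}\to0,\qquad \tau=O(\sqrt n).
\end{equation}
If $\|\Omega^{(0)}-\Omega^\dagger\|_F\le c$ and each regularization step returns a global minimizer, then for large $d$, with probability at least $1-e^{-cn}$,
\[
\|\Omega^{(t)}-\Omega_x\|\ge c\quad\text{for all }t\le e^{cn}.
\]
\end{theorem}

To compare the two theorems, fix any $a>0$. Take $n=\lceil(a/\mu)^2d^2\log d\rceil$, $1/(nv_1)=a\lambda$, $\eta=1/2$ and $\tau=v_0=v_1/2$. Then \eqref{eq:traptune} and both assumptions hold for large $d$, and $r\to0$. Hence the constant $1$ in condition (i) cannot be increased, and the order $d^2\log d$ in condition (ii) cannot be improved.

\section{Computational Considerations}

\subsection{Starting Values}

The algorithm is started in \cite{byrd} from BAGUS applied to $S_w$. Theorem \ref{thm:main} justifies this choice under (i) or (ii). In other cases one can start from the corrected covariance used in \cite{lw15,fan}.

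\begin{theorem}\label{thm:warm}
There are constants $a_0,c,C$, with the same dependence as in Theorem \ref{thm:main}, such that the following holds for any value of $\sigma^2B$. Let Assumptions \ref{a1} and \ref{a2} hold with $a\ge a_0$, and let $\Omega^{(0)}$ be a stationary point of $L_{S_w-\Sigma_u}$. If $T\ge1$, $\ell\ge0$ and $r^2+(\ell+\log T)/n\le c$, then with probability at least $1-e^{-\ell}$,
\[
\max_{0\le t\le T}\|\Omega^{(t)}-\Omega_x\|_F^2\le C\Big(r^2+\frac{\ell+\log T}{n}\Big).
\]
\end{theorem}

With this start, the original algorithm is uniformly consistent at every fixed noise level as soon as $(d+s)\log d+\log T=o(n)$.

\subsection{Length of the Chain}

For uniform consistency, $\log T=o(n)$ cannot be relaxed to the condition $\log T=O(n)$ stated in \cite{byrd}.

\begin{proposition}
Let Assumption \ref{a1} hold with $\Sigma_u=\sigma^2I$. There is $C=C(B,M,\sigma)$ such that, from any start and with probability tending to one, $\|\Omega^{(t)}-\Omega_x\|\ge1/(2M)$ for some $1\le t\le e^{2Cn}$.
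\end{proposition}

\begin{proof}
Given the past, the first coordinates of the $x_i^{(t)}$ are independent normal variables with variance at least $\sigma^2/(1+\gamma)$. Each has square at least $2M$ with probability at least $e^{-C}$. Thus $S^{(t)}_{11}\ge2M$ with conditional probability at least $e^{-Cn}$, and this happens by time $e^{2Cn}$ with probability tending to one. Lowering the first diagonal entry slightly keeps a matrix in $\cC$, so \eqref{eq:stat} gives $[(\Omega^{(t)})^{-1}]_{11}\ge S^{(t)}_{11}$. At such a time the smallest eigenvalue of $\Omega^{(t)}$ is at most $1/(2M)$, while that of $\Omega_x$ is at least $1/M$.
\end{proof}

\subsection{Parameter Tuning}

Assumption \ref{a2} does not involve $s$. It holds for every $\eta$ if $a\lambda\le1/(nv_1)<1/(nv_0)\le a'\lambda$ and $\tau\le a'\sqrt n$. It also permits an arbitrarily flat slab. Indeed, if $1/(nv_0)=2a\lambda$ and $\log\kappa\ge2a^2n\lambda^2$, then the spike has conditional probability at least $1/2$ at $a\lambda$, and so $p'(a\lambda)\ge a\lambda$.

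\section{Conclusion}

IRO-BAGUS forgets its starting value geometrically when $\sigma^2B\le1$, and at every larger noise level it can be trapped. Theorem \ref{thm:trap} concerns particular starting values and tunings. We do not know whether the naive start can be trapped, or whether the row-sum bound is needed for the rate when $d\log d\gg n$. Exact recovery of the graph is not addressed here.

\section{Appendix}

Constants $c,C$ depend only on $(B,M,\sigma)$, while $C'$ may also depend on $a'$. All of them may change from line to line.

\subsection{Geometry of One Iteration}

For $\Omega\in\cC$ write
\[
\begin{gathered}
\Sigma=\Omega^{-1},\qquad H=\Omega-\Omega_x,\qquad \Delta=\Sigma_x-\Sigma=\Sigma H\Sigma_x,\\
P=(\Sigma+\Sigma_u)^{-1},\qquad Y=K\Sigma_wK^T,\qquad G=K\Delta K^T.
\end{gathered}
\]
A subscript $+$ denotes the same quantity at $\Omega_+$. We have $K=\Sigma P=I-\Sigma_uP=I-V\Omega$ and $V=\Sigma-\Sigma P\Sigma$. Also $\|V\|\le\sigma^2$ and $\|K\|,\|K^{-1}\|\le1+\gamma$. At a fixed $\Omega$, an imputed vector has covariance
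\[
\bar S(\Omega)=Y+V=\Sigma+G.
\]
Let $\cD(\Theta,\Omega)=\tr(\Theta\Omega^{-1})-\log\det(\Theta\Omega^{-1})-d$. Strong convexity of $-\log\det$ gives $\cD(\Theta,\Omega)\ge\|\Theta-\Omega\|_F^2/(2B^2)$ on $\cC$. Define the following functions of $\Omega$:
\begin{align*}
f&=\cD(P,\Omega_w), & J&=\cD(\Omega,\Omega_x)+\cD(\Omega_x,\Omega)=\ip{\Delta}{H},\\
\Psi&=f+\cD(\Omega_x,\Omega), & J_w&=\cD(P,\Omega_w)+\cD(\Omega_w,P).
\end{align*}

The first lemma uses the description of EM as mirror descent \cite{kunstner} and the three-point identity of \cite{chen}.

\begin{lemma}\label{lem:step}
Let $\Omega_+$ be a stationary point of $L_S$, where $S=\bar S(\Omega)+N$. For every $\Theta\in\cC$,
\[
f(\Omega_+)+\cD(\Theta,\Omega_+)\le f(\Omega)+\cD(\Theta,\Omega)+\ip{G}{\Theta-\Omega}+\ip{N+Z}{\Theta-\Omega_+}.
\]
\end{lemma}

\begin{proof}
The derivatives of $P$, $K$ and $V$ in a symmetric direction $A$ are $K^TAK$, $-VAK$ and $-VAV$. Hence $\nabla f=G$ and $\nabla(f+\log\det)=\bar S$. The Hessian of $f+\log\det$ is $-\cM_\Omega$, where
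\begin{equation}\label{eq:M}
\cM_\Omega[A,A']=\tr(VAVA')+2\tr(VAYA').
\end{equation}
This form is symmetric and positive semidefinite, so concavity yields
\[
f(\Omega_+)\le f(\Omega)+\ip{G}{\Omega_+-\Omega}+\cD(\Omega_+,\Omega).
\]
Combine this with \eqref{eq:stat}, using $S=\Sigma+G+N$ and
\[
\ip{\Sigma-\Sigma_+}{\Theta-\Omega_+}=\cD(\Theta,\Omega)-\cD(\Theta,\Omega_+)-\cD(\Omega_+,\Omega).\qedhere
\]
\end{proof}

The threshold comes from part (b) of the next lemma.

\begin{lemma}\label{lem:geom}
For every $\Omega\in\cC$:
\begin{enumerate}
\item[(a)] $J_w\le J\le(1+\gamma)^2J_w$. In particular, $\Psi\le2J$ and $\Psi\le CJ_w$.
\item[(b)] $\displaystyle\ip{G}{H}\ge\Big(1-\frac{\gamma M\|H\|}{1+M\|H\|}\Big)J_w$, and $\ip{G}{H}\ge J_w-C\|H\|_F^2$.
\item[(c)] $c\|H\|_F^2\le f$, and $\min(f,1)\le C\|H\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J=\tr(\Delta\Omega\Delta\Omega_x)$ and $J_w=\tr(\Delta P\Delta\Omega_w)$. Since $\Sigma_u\preceq\gamma\Sigma$, we have $\Omega/(1+\gamma)\preceq P\preceq\Omega$. The same inequalities relate $\Omega_x$ and $\Omega_w$, and (a) follows.

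For (b), let $K_x$ be the value of $K$ at $\Omega_x$, and put $Q=P-\Omega_w$. Then $Q=P\Delta\Omega_w=K^THK_x$ and $K=K_x-\Sigma_uQ$. Therefore
\[
K^THK=QK_x^{-1}K=Q-QEQ,\qquad E=\Sigma_u+\Sigma_u\Omega_x\Sigma_u.
\]
Let $\tilde Q=\Sigma_w^{1/2}Q\Sigma_w^{1/2}$ have eigenvalues $y_i>-1$ and orthonormal eigenvectors $e_i$. Since $\Delta=\Sigma_w^{1/2}\tilde Q(I+\tilde Q)^{-1}\Sigma_w^{1/2}$,
\[
J_w=\sum_i\frac{y_i^2}{1+y_i},\qquad
\ip{G}{H}=\ip{\Delta}{K^THK}=\sum_i\frac{y_i^2}{1+y_i}(1-y_i\beta_i),
\]
where $\beta_i=e_i^T\Omega_w^{1/2}E\Omega_w^{1/2}e_i\ge0$. Now $E\preceq\gamma\Sigma+\gamma\Sigma_u=\gamma P^{-1}$, so
\[
\beta_i\le\gamma/(1+y_i).
\]
Also $\Omega\preceq(1+M\|H\|)\Omega_x$, which implies $P\preceq(1+M\|H\|)\Omega_w$ and hence $y_i\le M\|H\|$. Terms with $y_i\le0$ have $1-y_i\beta_i\ge1$. This proves the first bound in (b), and also $\ip{G}{H}\ge J_w-\gamma\|\tilde Q\|_F^2$. The identity $Q=K^THK_x$ gives $c\|H\|_F\le\|\tilde Q\|_F\le C\|H\|_F$, which completes (b).

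Finally, $f=\sum_i\{y_i-\log(1+y_i)\}$ with $y_i\le MB$. Thus $f\ge c\|\tilde Q\|_F^2$, and $f\le\|\tilde Q\|_F^2$ when $\|\tilde Q\|_F\le1/2$. This proves (c).
\end{proof}

\subsection{A Uniform Bound on the Sampling Error}

An imputation step at $\Omega$ can be realized as $F(\Omega)z_i$, where
\[
F(\Omega)=\big[\,K\Sigma_w^{1/2},\ \ \Sigma_u^{1/2}(I+\Sigma_u^{1/2}\Omega\Sigma_u^{1/2})^{-1/2}\,\big]
\]
and $z_i$ stacks $\Omega_w^{1/2}w_i$ on a fresh standard normal vector. Within any one iteration the $z_i$ are independent $N_{2d}(0,I)$. With $\Xi=n^{-1}\sum_iz_iz_i^T-I$, the imputed sample covariance is $\bar S(\Omega)+N(\Omega)$, where $N(\Omega)=F(\Omega)\Xi F(\Omega)^T$. The current iterate depends on the data, so we need a bound that is uniform in $\Omega$.

We use two published inequalities, both with absolute constants. The Hanson--Wright inequality \cite{rv} gives, for a fixed matrix $A$ and $v>0$,
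\begin{equation}\label{eq:hw}
\Pr\big\{|\ip{\Xi}{A}|>C(\|A\|_F\sqrt v+\|A\|v)\big\}\le2e^{-nv}.
\end{equation}
Next, let $A$ be a symmetric $d\times d$ random matrix whose entries on and above the diagonal are independent, centered and bounded by $\delta$. Integrating the tail bound in \cite[Corollary 3.12 and Remark 3.13]{bvh} gives
\begin{equation}\label{eq:bvh}
(\E\|A\|^2)^{1/2}\le C\Big\{\max_j\Big(\sum_k\E A_{jk}^2\Big)^{1/2}+\delta\sqrt{\log d}\Big\}.
\end{equation}
Define $|X|_\lambda=\lambda\sum_{j\ne k}|X_{jk}|+n^{-1/2}\sum_j|X_{jj}|$.

\begin{lemma}\label{lem:noise}
For $\ell\ge0$, with probability at least $1-e^{-\ell}$, the following holds for all $\Omega\in\cC$, all differences $X$ of two elements of $\cC$, and all $\epsilon\in(0,1]$:
\[
|\ip{N(\Omega)}{X}|\le\epsilon\|X\|_F^2+\frac{C}{\epsilon}\Big(|H|_\lambda+|X|_\lambda+\frac{d+\ell}{n}\Big).
\]
On the same event, the bound holds with $S_w-\Sigma_w$ in place of $N(\Omega)$.
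\end{lemma}

\begin{proof}
We expand $F$ into products of affine factors and round each factor independently. This is a version of Maurey's empirical method \cite{pisier}.

\textit{Expansion.} Put $\Gamma(\Theta)=(\gamma I-\Sigma_u^{1/2}\Theta\Sigma_u^{1/2})/(1+\gamma)$. For $\Omega\in\cC$ we have $\|\Gamma(\Omega)\|\le\gamma/(1+\gamma)$ and $I+\Sigma_u^{1/2}\Omega\Sigma_u^{1/2}=(1+\gamma)(I-\Gamma(\Omega))$. Let $b_k\in(0,1]$ be the Taylor coefficients of $(1-z)^{-1/2}$. Since $K=I-V\Omega$, we have $F(\Omega)=\sum_{k\ge0}F_k(\Omega,\dots,\Omega)$, where $F_0=[\Sigma_w^{1/2},0]$ and
\[
F_k(\Theta_1,\dots,\Theta_k)=\Sigma_u^{1/2}\Gamma(\Theta_1)\cdots\Gamma(\Theta_{k-1})
\Big[-\frac{\Sigma_u^{1/2}\Theta_k\Sigma_w^{1/2}}{1+\gamma},\ \frac{b_{k-1}I}{\sqrt{1+\gamma}}\Big].
\]
Each $F_k$ is affine in each of its arguments.

\textit{Rounding.} Let $h\in(0,1]$ and $\delta=h\log d/(n\lambda)$. Then $\delta\le h\lambda$, $\delta R\le h$ and $\delta\sqrt{\log d}\le h$. Let $\mathcal L$ be the set of symmetric matrices with off-diagonal entries in $\delta\mathbb Z$ and diagonal entries in $hn^{-1/2}\mathbb Z$. Summing entry by entry,
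\begin{equation}\label{eq:kraft}
\sum_{X\in\mathcal L}e^{-n|X|_\lambda/h}=\Big(1+\frac{2}{d^2-1}\Big)^{d(d-1)/2}\Big(1+\frac2{e-1}\Big)^d\le e^{2d}.
\end{equation}
A difference $X$ of elements of $\cC$ has $\|X\|\le B$ and absolute row sums at most $2R$. Form $\tilde X\in\mathcal L$ by rounding the entries on and above the diagonal to adjacent grid points, independently and without bias. In this proof, $\E$ refers only to the rounding. No entry changes sign, and each has variance at most $|X_{jk}|$ times its grid spacing. Hence $|\tilde X|_\lambda$ has mean $|X|_\lambda$ and variance at most $2|X|_\lambda\log d/n$. Applying \eqref{eq:bvh} to the off-diagonal part of $\tilde X-X$ for the last bound, we obtain
\[
\E\|\tilde X\|_F^2\le\|X\|_F^2+|X|_\lambda,\qquad
\E|\tilde X|_\lambda^2\le(|X|_\lambda+d/n)^2,\qquad
\E\|\tilde X-X\|^2\le Ch.
\]
Fix $h=h(B,\sigma)$ so small that $(\E\|\Gamma(\Omega_x+\tilde H)\|^2)^{1/2}\le\vartheta:=(\gamma+\tfrac12)/(\gamma+1)$ for all $\Omega\in\cC$.

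\textit{Union bound.} For $k,l\ge0$ and $X_0,\dots,X_{k+l}\in\mathcal L$, apply \eqref{eq:hw} with
\begin{align*}
A&=F_k(\Omega_x+X_1,\dots,\Omega_x+X_k)^T\,X_0\,F_l(\Omega_x+X_{k+1},\dots,\Omega_x+X_{k+l}),\\
v&=h^{-1}\sum_{j=0}^{k+l}|X_j|_\lambda+\frac{3d(k+l+1)+\ell}{n}.
\end{align*}
By \eqref{eq:kraft}, the total failure probability is at most $2e^{-\ell}\sum_{k,l}e^{-d(k+l+1)}\le e^{-\ell}$.

\textit{Averaging.} Work on the event where none of these bounds fails. Fix $\Omega$ and $X$, and put $u=|H|_\lambda+|X|_\lambda+(d+\ell)/n$. Let $X_0$ be a rounding of $X$, and let $X_1,\dots,X_{k+l}$ be roundings of $H$, all independent. Then $\E A=F_k(\Omega,\dots,\Omega)^TXF_l(\Omega,\dots,\Omega)$. Independence also gives
\[
(\E\|A\|_F^2)^{1/2}\le C\vartheta^{k+l}(\|X\|_F+\sqrt u),\qquad
(\E\|A\|^2)^{1/2}\le C\vartheta^{k+l},
\]
and we have $(\E v^2)^{1/2}\le C(k+l+1)u$. By the Cauchy--Schwarz inequality,
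\[
|\ip{\Xi}{\E A}|\le C(k+l+1)\vartheta^{k+l}(\|X\|_F\sqrt u+u).
\]
Summing over $k$ and $l$ gives $|\ip{N(\Omega)}{X}|\le C(\|X\|_F\sqrt u+u)$, which implies the first claim. The term $k=l=0$ gives the second.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:warm}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider one iteration from $\Omega$ to $\Omega_+$, on the event of Lemma \ref{lem:noise}.

\textit{Step 1: a drift inequality.} We construct a function $\tilde\Psi$, with $\Psi\le\tilde\Psi\le CJ_w$, such that
\begin{equation}\label{eq:drift}
\tilde\Psi(\Omega_+)\le(1-\rho)\tilde\Psi(\Omega)-\ip{N+Z}{H_+}+C'\ell/n
\end{equation}
for some $\rho=\rho(B,M,\sigma)\in(0,1)$. Lemma \ref{lem:step} with $\Theta=\Omega_x$ reads
\begin{equation}\label{eq:psi}
\Psi(\Omega_+)\le\Psi(\Omega)-\ip{G}{H}-\ip{N+Z}{H_+}.
\end{equation}
In case (i), Lemma \ref{lem:geom}(b) gives $\ip{G}{H}\ge J_w/(1+MB)$. So \eqref{eq:drift} holds with $\tilde\Psi=\Psi$.

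In case (ii), we also use the test point $\Theta=(\Sigma+\theta\Delta)^{-1}$ with $0<\theta\le1/2$. It lies in $\cC$ because the row-sum bound is vacuous. Put $A=\Omega^{1/2}\Delta\Omega^{1/2}$ and $\Pi=\Sigma^{1/2}P\Sigma^{1/2}$. The matrix $A$ has the same eigenvalues as $\Sigma_x^{1/2}H\Sigma_x^{1/2}$, so $A\succ-I$, $\|A\|\le MB$ and $\|A\|_F\ge\|H\|_F/B$. Also $I/(1+\gamma)\preceq\Pi\preceq I$. We have $\cD(\Theta,\Omega)\le\theta^2\tr\{A^2(I+\theta A)^{-1}\}\le2\theta^2\|A\|_F^2$, and
\[
\ip{G}{\Theta-\Omega}=\ip{\Pi A\Pi}{-\theta A+\theta^2A^2(I+\theta A)^{-1}}
\le\Big(-\frac{\theta}{(1+\gamma)^2}+2\theta^2MB\Big)\|A\|_F^2.
\]
For a small constant $\theta$, the sum of these two terms is at most $-c\|H\|_F^2$. Insert this in Lemma \ref{lem:step}. Bound the last term there by Lemma \ref{lem:noise}, using $\|Z\|_F\le3a'd\lambda$ and $|X|_\lambda\le d\lambda\|X\|_F$. The terms in $\|\Theta-\Omega_+\|_F$ are absorbed by $\cD(\Theta,\Omega_+)$, and we get
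\begin{equation}\label{eq:descent}
f(\Omega_+)\le f(\Omega)-c_1\|H\|_F^2+C'(d^2\lambda^2+\ell/n),
\end{equation}
with $c_1=c_1(B,M,\sigma)>0$.

By Lemma \ref{lem:geom}(c), we may assume $c_1\|H\|_F^2\le f$ on $\cC$. Choose $\epsilon_0\in(0,1]$ so that $f\le2\epsilon_0$ implies $\gamma M\|H\|\le1/2$, and put $g=\max(f-\epsilon_0,0)$. The same lemma shows that $f>\epsilon_0/2$ implies $\|H\|_F^2\ge c\epsilon_0$. Thus, if the constant in (ii) is small enough, the term $C'd^2\lambda^2$ is at most $\epsilon_0/2$, and it is at most $c_1\|H\|_F^2/2$ whenever $f>\epsilon_0/2$. Treating the ranges $f\le\epsilon_0/2$, $\epsilon_0/2<f\le2\epsilon_0$ and $f>2\epsilon_0$ in turn, \eqref{eq:descent} gives
\[
g(\Omega_+)\le g(\Omega)-\tfrac12c_1\|H\|_F^2\,\mathbf 1\{f(\Omega)>2\epsilon_0\}+C'\ell/n.
\]
In the last range we used $f-c_1\|H\|_F^2/2\ge f/2>\epsilon_0$. On the other hand, Lemma \ref{lem:geom}(b) gives
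\[
\ip{G}{H}\ge\tfrac12J_w-C\|H\|_F^2\,\mathbf 1\{f(\Omega)>2\epsilon_0\}.
\]
Together with \eqref{eq:psi}, these prove \eqref{eq:drift} for $\tilde\Psi=\Psi+(2C/c_1)g$.

\textit{Step 2: the penalty absorbs the sampling error.} Let $\cP(\Omega)=\sum|\Omega_{jk}|\,p'(|\Omega_{jk}|)$, summed over the pairs where $\Omega_x$ vanishes, and put $\cE=\tilde\Psi+\cP$. Assumption \ref{a2} implies $a\lambda z\le zp'(z)+z^2$ for all $z\ge0$, as one sees by separating $z\le a\lambda$ from $z>a\lambda$. Applying Cauchy--Schwarz on the support of $\Omega_x$, we get
\begin{equation}\label{eq:pen}
|H|_\lambda\le2r\|H\|_F+\frac{\cP(\Omega)+\|H\|_F^2}{a},\qquad
\ip{Z}{H_+}\ge\cP(\Omega_+)-3a'r\|H_+\|_F.
\end{equation}
The first bound also holds at $\Omega_+$. Recall that $\|H\|_F^2\le2B^2\tilde\Psi$. Apply Lemma \ref{lem:noise} with $X=H_+$, choosing first $\epsilon$ small and then $a_0$ large in terms of $(B,M,\sigma)$. Young's inequality for the terms containing $r$ gives
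\begin{equation}\label{eq:absorb}
-\ip{N+Z}{H_+}\le-\cP(\Omega_+)+\frac\rho4\{\cE(\Omega)+\cE(\Omega_+)\}+C'(r^2+\ell/n).
\end{equation}
Since $(1-3\rho/4)/(1-\rho/4)\le1-\rho/2$, inequalities \eqref{eq:drift} and \eqref{eq:absorb} yield
\begin{equation}\label{eq:rec}
\cE(\Omega_+)\le(1-\rho/2)\,\cE(\Omega)+C'(r^2+\ell/n).
\end{equation}

\textit{Step 3: the first iteration.} Taking $\Theta=\Omega_x$ in \eqref{eq:stat} gives
\begin{equation}\label{eq:first}
J(\Omega_+)+\ip{Z}{H_+}\le\ip{\Sigma_x-S}{H_+}.
\end{equation}
For $S=S^{(1)}$, the right side is at most $B(dM+\tr S)$. Since $\|F(\Omega)\|\le C$ on $\cC$, \eqref{eq:hw} with $A=I$ gives $\tr S\le C(d+\ell/n)$ with probability at least $1-e^{-\ell}$. By \eqref{eq:pen} and $\tilde\Psi\le CJ$, we then have $\cE(\Omega^{(1)})\le C'(d+r^2+\ell/n)$, whatever the start.

\textit{Step 4: iteration.} Use the level $\ell_k=\ell+1+t-k$ at iteration $k$. The failure probabilities sum to at most $e^{-\ell}$. Outside these events, Step 3 and \eqref{eq:rec} give
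\[
\cE(\Omega^{(t)})\le C'd(1-\rho/2)^{t-1}+C'\sum_{k=1}^t(1-\rho/2)^{t-k}(r^2+\ell_k/n).
\]
This is at most $C'(de^{-\rho t/2}+r^2+\ell/n)$, and $\|H\|_F^2\le2B^2\cE$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Apply Lemma \ref{lem:noise} at level $\ell'=\ell+\log T$ in each of the $T$ iterations, and take $\tilde\Psi=\Psi$. Whenever $\gamma M\|H\|\le1/2$, Lemma \ref{lem:geom}(b) gives $\ip{G}{H}\ge J_w/2$. So \eqref{eq:drift}, and hence \eqref{eq:rec}, holds from every such $\Omega$.

For the start, use \eqref{eq:first} with $S=S_w-\Sigma_u$ and $\Omega_+=\Omega^{(0)}$. By the last claim of Lemma \ref{lem:noise}, \eqref{eq:absorb} applies with $N=S_w-\Sigma_w$ and $\Omega=\Omega_x$. Therefore, at $\Omega^{(0)}$,
\[
\cE/2\le J+\cP\le\cE/4+C'(r^2+\ell'/n).
\]
Choose $C_1$ large enough that $\cE\le C_1(r^2+\ell'/n)$ holds at $\Omega^{(0)}$ and is preserved by \eqref{eq:rec}. If the constant $c$ in the theorem is small, this bound implies $\gamma M\|H\|\le1/2$. By induction it holds for all $t\le T$.
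\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}

We first find a two-dimensional model in which moving straight toward the truth lowers the expected likelihood. We then spread it over many coordinates, so that the penalty blocks the other routes. Let $O=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:two}
If $\sigma^2B>1$, there are $2\times2$ matrices $0\prec\Omega_0,\Omega_1\prec BI$, with $\Omega_1=\Omega_0-\nu O$ and $\nu>0$, such that the following holds. In the model with true precision $\Omega_0$ and error covariance $\sigma^2I$, at the point $\Omega_1$:
\begin{enumerate}
\item[(a)] the entries $g_{jk}$ of $G$ are positive, and $g_{11}g_{22}<g_{12}^2$;
\item[(b)] $\cM_{\Omega_1}[O,O]<\tr(\Sigma O\Sigma O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\beta\in(1,\gamma)$. Start with true precision $I+\theta_0O$, evaluation point $I+\theta_1O$ and error covariance $\diag(\alpha,\beta)$, where $\theta_0=\sqrt{1-\zeta^3}$ and $\theta_1=-\sqrt{1-\zeta^2}$. All quantities extend continuously to $\alpha=0$, where
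\[
K=\begin{pmatrix}1&0\\-\beta\theta_1/(1+\beta)&1/(1+\beta)\end{pmatrix},\qquad V=\diag\Big(0,\frac{\beta}{1+\beta}\Big).
\]
As $\zeta\to0$, we have $\zeta^3\Delta\to(1,-1)^T(1,-1)$. Hence $\zeta^3G\to bb^T$ with $b=(1,\frac{\beta-1}{\beta+1})^T$, whose entries are positive because $\beta>1$. Also
\[
\cM[O,O]=2V_{22}Y_{11}\le2\zeta^{-3},\qquad \tr(\Sigma O\Sigma O)=2(1+\theta_1^2)\zeta^{-4}.
\]
So (b) and the positivity in (a) hold for a small $\zeta$ and then a small $\alpha\in(0,\gamma-\beta)$. Since $G=K\Sigma H\Sigma_xK^T$ and $\det H<0$, we have $\det G<0$, which completes (a).

Now let $\Lambda=\diag(\sqrt\alpha,\sqrt\beta)/\sigma$ and $\Omega_i=\Lambda(I+\theta_iO)\Lambda$. This change of units multiplies $\Sigma_u,\Sigma,V,Y$ and $G$ by $\Lambda^{-1}$ on both sides. It preserves (a) and (b), and turns the error covariance into $\sigma^2I$. Finally, $\tr\Omega_i=(\alpha+\beta)/\sigma^2<B$.
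\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
\textit{Step 1: construction.} By Lemma \ref{lem:two}(a), there are positive integers $q_1,q_2$ with $g_{11}/g_{12}<\sqrt{q_1/q_2}<g_{12}/g_{22}$. Put $q=q_1+q_2$. Then
\[
\mu:=\frac{q\,g_{12}}{\sqrt{q_1q_2}}>\mu':=\max_{i}\frac{q\,g_{ii}}{q_i}.
\]
Let $U_0$ be the $q\times2$ matrix whose columns are the normalized indicators of the first $q_1$ and the last $q_2$ coordinates. Let $\epsilon\in(0,B/3)$ be a small constant, chosen in Step 2.

For every prime $p\equiv1\pmod4$ there are arbitrarily large $(p+1)$-regular graphs whose adjacency eigenvalues, apart from the largest, have modulus at most $2\sqrt p$ \cite{lps}. Fix $p$ with $2\sqrt p/(p+1)\le\epsilon/B$. Let $W$ be the adjacency matrix of such a graph on $m$ vertices, divided by $p+1$. With $d=qm$, define
\[
\begin{gathered}
\Omega_x=2\epsilon I+\{U_0(\Omega_0-2\epsilon I)U_0^T\}\otimes W,\\
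U=U_0\otimes m^{-1/2}\mathbf 1_m,\qquad \Omega^\dagger=\Omega_x-\nu UOU^T.
\end{gathered}
\]
Each row of $\Omega_x$ has at most $k=q(p+1)+1$ non-zero entries. On the range $\cU$ of $U$, the matrices $\Omega_x$ and $\Omega^\dagger$ act as $\Omega_0$ and $\Omega_1$. On $\cU^\perp$ they coincide and have eigenvalues in $[\epsilon,3\epsilon]$. Thus their spectra lie in $[1/M,B]$ for a constant $M$, and $\|\Omega^\dagger-\Omega_x\|=\nu$.

The supports of the two columns of $U$ split the coordinates into two groups. The value of $G$ at $\Omega^\dagger$ is $G^\dagger=U(g_{jk})U^T$. Its entries equal $\mu/d$ between the groups and lie in $(0,\mu'/d]$ within them.

\textit{Step 2: a norm in which the iteration contracts.} For symmetric $A$, put
\[
\|A\|_\dagger^2=\tr(\Sigma^\dagger A\Sigma^\dagger A),\qquad
\phi(A)=|(U^TAU)_{11}|+|(U^TAU)_{22}|,
\]
where $\Sigma^\dagger=(\Omega^\dagger)^{-1}$. We claim that, for constants $C_0>0$ and $c_0\in(0,1)$,
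\begin{equation}\label{eq:hess}
\cM_{\Omega^\dagger}[A,A]\le(1-c_0)\|A\|_\star^2,\qquad \|A\|_\star^2:=\|A\|_\dagger^2+C_0\phi(A)^2.
\end{equation}
At $\Omega^\dagger$, the matrices $\Sigma,V,Y$ are block diagonal with respect to $\cU\oplus\cU^\perp$. Label the blocks $1$ and $2$. Both sides of \eqref{eq:hess} split over the three distinct blocks of $A$, so we treat these separately.

On the $(1,1)$ block, Lemma \ref{lem:two}(b) gives $\cM[A,A]<\|A\|_\dagger^2$ for non-zero $A$ with $\phi(A)=0$. Compactness of the unit sphere in this three-dimensional space gives \eqref{eq:hess} for large $C_0$ and small $c_0$.

For the other blocks, note that
\[
V_2+Y_2=\Sigma_2,\quad V_2\preceq3\epsilon\sigma^2\Sigma_2,\quad V_1\preceq\frac{\gamma}{1+\gamma}\Sigma_1,\quad Y_1\preceq y\Sigma_1,
\]
where $y=B\|Y_1\|$ does not depend on $\epsilon$. If $A$ has only an off-diagonal block $X$, then \eqref{eq:M} gives
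\[
\cM[A,A]=2\tr(V_1X\Sigma_2X^T)+2\tr(Y_1XV_2X^T)\le\Big(\frac\gamma{1+\gamma}+3\epsilon\sigma^2y\Big)\|A\|_\dagger^2.
\]
On the $(2,2)$ block, $\cM[A,A]\le2\tr(V_2A\Sigma_2A)\le6\epsilon\sigma^2\|A\|_\dagger^2$. Taking $\epsilon$ small, and decreasing $c_0$ if necessary, proves \eqref{eq:hess}. The norm $\|\cdot\|_\star$ is equivalent to $\|\cdot\|_F$, with constants independent of $d$.

\textit{Step 3: the effect of the penalty.} Let $\pen(\Theta)=(\mu/d)\sum_{j\ne k}|\Theta_{jk}|$. We claim that, for $\Theta=\Omega^\dagger+A$,
\begin{equation}\label{eq:margin}
\ip{G^\dagger}{A}+\pen(\Theta)-\pen(\Omega^\dagger)\ge c\,\phi(A)-Cd^{-1/2}\|A\|_F.
\end{equation}
Consider the left side entry by entry. At a zero of $\Omega_x$ between the groups, $\Omega^\dagger_{jk}<0$, and the contribution is $(\mu/d)(\Theta_{jk}+|\Theta_{jk}|)\ge0$. At a zero of $\Omega_x$ within a group, $\Omega^\dagger_{jk}=0$, and the contribution is at least $(\mu-\mu')|A_{jk}|/d$. At most $kd$ entries remain. Each contributes at least $-2\mu|A_{jk}|/d$, and their values $|A_{jk}|$ sum to at most $\sqrt{kd}\,\|A\|_F$. Finally, $\phi(A)$ is at most $q/d$ times the sum of $|A_{jk}|$ within the groups. This proves \eqref{eq:margin}.

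\textit{Step 4: the noiseless iteration.} For $\Omega\in\cC$, let $\Omega^\#$ minimize the strongly convex function
\[
L^\#(\Theta)=\ip{\bar S(\Omega)}{\Theta}-\log\det\Theta+\pen(\Theta)
\]
over $\cC$. Put $\Sigma^\#=(\Omega^\#)^{-1}$, $A=\Omega-\Omega^\dagger$ and $A^\#=\Omega^\#-\Omega^\dagger$. Test the optimality condition for $\Omega^\#$ at $\Omega^\dagger$. Using $\bar S(\Omega^\dagger)=\Sigma^\dagger+G^\dagger$ and \eqref{eq:margin}, we get
\begin{equation}\label{eq:local}
\ip{\Sigma^\dagger-\Sigma^\#}{A^\#}+c\,\phi(A^\#)\le\int_0^1\cM_{\Omega^\dagger+\theta A}[A,A^\#]\,\mathrm d\theta+Cd^{-1/2}\|A^\#\|_F.
\end{equation}
The first term equals $\tr(\Sigma^\dagger A^\#\Sigma^\#A^\#)$. It is at least $\|A^\#\|_F^2/B^2$, and also at least $(1-M\|A^\#\|)\|A^\#\|_\dagger^2$. The matrices $V$ and $Y$ are bounded and Lipschitz on $\cC$ in spectral norm. Hence $\cM_\Omega$ is bounded and Lipschitz as a bilinear form in Frobenius norm.

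Suppose that $\|A\|_\star\le\varrho\le1$ and $d^{-1/2}\le\varrho^2$. Then \eqref{eq:local} first gives $\|A^\#\|_F\le C\varrho$. For small $\varrho$ it follows that $c\,\phi(A^\#)\ge C_0\phi(A^\#)^2$. A second use of \eqref{eq:local} then gives
\[
\|A^\#\|_\star^2\le\cM_{\Omega^\dagger}[A,A^\#]+C\varrho^2\|A^\#\|_\star.
\]
By \eqref{eq:hess} and Cauchy--Schwarz, $\|A^\#\|_\star\le(1-c_0)\varrho+C\varrho^2$. Fix a constant $\varrho\le\nu/(2B)$ so small that, for large $d$,
\begin{equation}\label{eq:ball}
\|\Omega-\Omega^\dagger\|_\star\le\varrho\quad\Longrightarrow\quad\|\Omega^\#-\Omega^\dagger\|_\star\le(1-c_0/2)\varrho.
\end{equation}

\textit{Step 5: the actual iteration.} The definition of $p$ gives
\[
0\le p(z)-p(0)-\frac{z}{nv_1}\le\frac{\log(1+\kappa)}{n}.
\]
Let $\Omega_+$ minimize $L_S$ with $S=\bar S(\Omega)+N$, and put $X=\Omega_+-\Omega^\#$. We have $L_S(\Omega_+)\le L_S(\Omega^\#)$, while $L^\#(\Omega_+)-L^\#(\Omega^\#)\ge\|X\|_F^2/(2B^2)$. Subtracting,
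\[
\frac{\|X\|_F^2}{2B^2}\le\Big(\|N\|_F+\Big|\frac d{nv_1}-\mu\Big|+\frac{2\tau\sqrt d}{n}\Big)\|X\|_F+\frac{d^2\log(1+\kappa)}{n}.
\]
By \eqref{eq:traptune} and $\|N\|_F\le C\|\Xi\|_F$, we get $\|X\|_\star\le C\|\Xi\|_F+o(1)$, uniformly in $\Omega$.

Let $c_2\in(0,1)$. Apply \eqref{eq:hw} with $v=3c_2$ on a $1/2$-net of the Frobenius unit sphere, of size at most $5^{4d^2}$. Since $d^2=o(n)$, for large $d$ we have $\|\Xi\|_F\le C\sqrt{c_2}$ except with probability $e^{-2c_2n}$. Take $c_2$ small. With probability at least $1-e^{-c_2n}$, we then have $\|X\|_\star\le c_0\varrho/2$ at every iteration $t\le e^{c_2n}$.

On this event, \eqref{eq:ball} shows that a chain started in the ball $\|\Omega-\Omega^\dagger\|_\star\le\varrho$ stays in it. The ball contains a Frobenius ball of constant radius around $\Omega^\dagger$. Each of its points satisfies $\|\Omega-\Omega_x\|\ge\nu-B\varrho\ge\nu/2$.
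\end{proof}

\end{document}
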